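# Random Discounting and the Pareto Condition: Which Non-expected Utility Theories Admit a Social Belief?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individuals hold different finitely supported beliefs about the discount factor. They assess projects with a common theory of choice under risk, assumed only to be a continuous and strictly monotone certainty equivalent. A planner uses the same theory with a belief of her own. We determine the theories under which, for every finite set of discount factors and every profile of beliefs, she can satisfy the Pareto condition without copying either side when society splits into two camps. For projects with nonnegative payoffs, these are exactly the rank-dependent utility theories. If the condition covers only comparisons with sure payments, they are exactly the betweenness theories composed with a probability weighting function. When payoffs of both signs are allowed, the two classes shrink to expected utility and betweenness, respectively. We assume no independence axiom, no weighting function, and no regularity of the aggregation rule. The conflict between the ex ante and the ex post approaches found by Ma (2025) is thereby traced to the linear pooling of beliefs.

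## 1. Introduction

A public body that assesses a long-lived project rarely knows which discount factor to use, and its advisers rarely agree (Weitzman, 2001). It can proceed in two ways. In the ex ante approach, each adviser values the project, and the valuations are combined subject to the Pareto condition. In the ex post approach, the advisers' beliefs are merged into one social belief, and the project is valued as an adviser holding that belief would value it.

Under expected utility (EU) with a common utility function, averaging the beliefs meets both demands. Ma (2025) studies the problem under rank-dependent utility (RDU). That paper gives conditions under which the social belief is a fixed weighted average of the individual beliefs. It then proves, for smooth weighting functions, that the two approaches agree only if nobody weights probabilities. This raises a more basic question. If neither the decision theory nor the pooling rule is fixed in advance, which theories allow the two approaches to be reconciled?

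An example shows what is at stake. Let the possible discount factors be $0.99$, $0.96$ and $0.93$. Two individuals hold the beliefs $(\frac14,0,\frac34)$ and $(0,1,0)$, and everyone uses RDU with linear utility and weighting function $w(p)=\sqrt p$. Both individuals value one unit paid next period at $0.96$. A planner who averages the two beliefs values it at about $0.9643$, so she would buy it at a price that both reject. With the belief $(\frac1{16},\frac12,\frac7{16})$ she values it at $0.96$, and she respects every unanimous ranking of nonnegative payoff streams.

In this paper we ask when such a belief always exists. A decision theory is any continuous certainty equivalent that is strictly increasing in first-order stochastic dominance. The planner and the individuals share one theory. We call it *reconcilable* if, for every finite set of discount factors and every profile of beliefs, the planner has a belief that makes her Paretian and does not simply copy one side of a two-camp disagreement. Her belief may depend on the profile in any way.

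We consider two classes of projects and two versions of the Pareto condition. Our main theorem identifies the reconcilable theories in all four cases.

| Unanimity is respected in | Nonnegative payoffs | Payoffs of both signs |
|---|---|---|
| comparisons with sure payments | rank-dependent betweenness | betweenness |
| all comparisons | rank-dependent utility | expected utility |

Rank-dependent betweenness means that cumulative probabilities are first transformed by a weighting function and a betweenness theory is then applied. Each entry is both necessary and sufficient.

The lower left entry is the setting of Ma (2025). There RDU permits reconciliation, and no other theory does. We also consider families of theories whose members may be assigned freely to the planner and the individuals. In the same setting, such a family is reconcilable exactly when it consists of RDU theories with one utility function. This derives the structure that Ma assumes, a common utility and individual weighting functions. Finally, if the planner must pool linearly, even with profile-dependent weights, the left column collapses to the right one.

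Sufficiency is elementary in each case. The main work is necessity in the left column, where a probability weighting function has to be constructed from the bare existence of compromises.

The paper relates to two strands of literature. The first concerns aggregation under uncertainty (Harsanyi, 1955; Hylland and Zeckhauser, 1979; Hammond, 1981; Mongin, 1995). When tastes or payoffs differ across individuals, Paretian aggregation is known to force EU or closely related restrictions (Gajdos et al., 2008; Mongin and Pivato, 2015; Zuber, 2016). Our lower right entry is in that spirit. With common tastes there are positive results within given models, such as that of Crès et al. (2011) for maxmin preferences. Nguyen (2026) aggregates quantile preferences under a common prior. That paper uses both of our unanimity conditions and obtains quasi-arithmetic means of quantile levels on a restricted domain. Mao et al. (2022) characterize Value-at-Risk and Expected Shortfall by requiring the worst-case evaluation over a set of models to equal the evaluation under their stochastic-dominance supremum. We also characterize theories through aggregation, but we prescribe neither the aggregate evaluation nor the aggregate model. The pooling formula that emerges is known in forecasting as the generalized linear pool (Gneiting and Ranjan, 2013).

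The second strand concerns the foundations of non-expected utility. RDU is usually derived from a restricted independence or tradeoff axiom (Quiggin, 1982; Wakker, 1994; Abdellaoui, 2002). Betweenness is a different weakening of independence (Chew, 1983; Dekel, 1986). Chew and Epstein (1989) unite the two families, and rank-dependent betweenness is a special case of their implicit rank-linear form. We know of no earlier derivation of RDU, or of rank-dependent betweenness, from the existence of a social belief.

Section 2 formulates the problem. Section 3 states the classification, and Section 4 draws its consequences for pooling and for the social discount rate. The proofs are in the Appendix.

## 2. Problem Formulation

A *lottery* is a finitely supported probability measure on $[0,\infty)$, and $[y]$ denotes the lottery that pays $y$ for sure. A *theory* is a real function $V$ on lotteries that satisfies the following assumption.

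**Assumption 2.1.**
(a) $V([y])=y$ for all $y\ge0$.
(b) $V(\mu)>V(\nu)$ whenever $\mu\ne\nu$ and $\mu$ first-order stochastically dominates $\nu$.
(c) For each $M$, $V(\sum_{m=1}^M P_m[z_m])$ is jointly continuous in the outcomes and the probabilities.

A theory $B$ is a *betweenness theory* if $B(\mu)=B(\nu)$ implies $B(\alpha\mu+(1-\alpha)\nu)=B(\mu)$ for all $\alpha\in[0,1]$. It is an *EU theory* if $B(\mu)=u^{-1}(\int u\,d\mu)$ for a continuous, strictly increasing $u$.

A *weighting function* is an increasing homeomorphism $w$ of $[0,1]$. Let $\mu^w$ be the lottery defined by $\mu^w([y,\infty))=w(\mu([y,\infty)))$ for all $y$. We call $V$ a *rank-dependent betweenness theory* if

$$V(\mu)=B(\mu^w) \tag{2.1}$$

for a betweenness theory $B$ and a weighting function $w$. It is an *RDU theory* if $B$ is an EU theory.

Society has $N\ge2$ individuals and a planner, who has index $0$. The possible discount factors are $1>\beta_1>\dots>\beta_M>0$, and $\Delta$ is the set of beliefs on them. A *project* is a stream $x=(x_0,x_1,\dots)$ with finitely many nonzero payoffs. Its present value at $\beta$ is $\langle\beta,x\rangle=\sum_t\beta^tx_t$. We use two domains:

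- $\mathcal X_+$ consists of the projects with $x_t\ge0$ for all $t$, as in Ma (2025).
- $\mathcal X_\pm$ allows payoffs of both signs, subject to $\langle\beta_m,x\rangle\ge0$ for all $m$.

An agent with belief $P^n\in\Delta$ has the *valuation*

$$U^n(x)=V\Big(\sum_{m=1}^M P^n_m\,[\langle\beta_m,x\rangle]\Big),\qquad n=0,1,\dots,N. \tag{2.2}$$

For $n=0$, equation (2.2) expresses the ex post approach. The ex ante approach is expressed by the *Pareto condition*: if $U^n(x)\ge U^n(x')$ for $n=1,\dots,N$, then $U^0(x)\ge U^0(x')$.

The *valuation condition* imposes this implication only when $x$ or $x'$ is a sure payment at date $0$. Equivalently,

$$\min_{n\ge1}U^n(x)\le U^0(x)\le\max_{n\ge1}U^n(x)\quad\text{for all }x.$$

This is the form of unanimity relevant to deciding whether a project is worth its price. The *strict form* of either condition adds that the planner's preference is strict whenever the unanimous preference is strict for someone.

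A *rule* is a function $F:\Delta^N\to\Delta$ that gives $P^0=F(P^1,\dots,P^N)$. Under any theory, a rule satisfies both conditions if it selects one individual's belief at each profile. To exclude such rules, we say that $F$ *compromises* if, whenever $U^1,\dots,U^N$ comprise exactly two distinct functions on the domain, $U^0$ differs from both. A rule that satisfies the strict form of either condition compromises.

**Definition.** Fix a domain and one of the two conditions. A theory is *reconcilable* if, for every finite set of discount factors, some rule compromises and satisfies the condition at every profile.

## 3. The Reconcilable Theories

Write $s^n_m=P^n_1+\dots+P^n_m$ for the probability that agent $n$ assigns to the $m$ largest discount factors.

**Theorem 3.1.** *Let $N\ge2$ and let $V$ satisfy Assumption 2.1.*

*(i) $V$ is reconcilable on $\mathcal X_+$ under the valuation condition if and only if it is a rank-dependent betweenness theory.*

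*(ii) $V$ is reconcilable on $\mathcal X_+$ under the Pareto condition if and only if it is an RDU theory.*

*(iii) $V$ is reconcilable on $\mathcal X_\pm$ under the valuation condition if and only if it is a betweenness theory.*

*(iv) $V$ is reconcilable on $\mathcal X_\pm$ under the Pareto condition if and only if it is an EU theory.*

*In each case the pair $(B,w)$ in (2.1) is unique. For any positive $\lambda_1,\dots,\lambda_N$ summing to one, the rule*

$$w(s^0_m)=\sum_{n=1}^N\lambda_n\,w(s^n_m),\qquad m=1,\dots,M, \tag{3.1}$$

*satisfies the strict form of the relevant condition.*

To see where the weighting function comes from, take three discount factors and two beliefs whose distribution functions cross. Some ordered vector of present values is worth the same under both beliefs, and any compromise must give it that same worth. The compromises therefore lie on a single curve. This curve matches the points of one interval of cumulative probabilities with those of another.

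With five discount factors, four such matchings must hold at once, so they must be consistent with one another. Their consistency gives every interval of probabilities a well-defined midpoint. The function $w$ is the scale on which these midpoints are arithmetic means.

The four classes are distinct. For instance, disappointment aversion (Gul, 1991) composed with a nonlinear $w$ belongs only to the class in (i). That class is also a real restriction. Consider cumulative prospect theory (Tversky and Kahneman, 1992) with a positive reference point and weighting functions $w^+$ and $w^-$. It is RDU on gains and RDU on losses. By Lemma A.4 below, it fails even the requirement in (i) unless $w^+(p)=1-w^-(1-p)$ for all $p$.

We now let attitudes to risk differ. Agent $n$ uses his or her own theory $V_n$ in (2.2). A nonempty family $\mathcal V$ of theories is *reconcilable* if the requirement in the Definition holds for every choice of $V_0,\dots,V_N\in\mathcal V$.

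**Theorem 3.2.** *Let $N\ge2$ and let $\mathcal V$ be a nonempty family of theories.*

*(i) $\mathcal V$ is reconcilable on $\mathcal X_+$ under the valuation condition if and only if all its members have the form (2.1) with the same betweenness theory $B$.*

*(ii) $\mathcal V$ is reconcilable on $\mathcal X_+$ under the Pareto condition if and only if all its members are RDU theories with the same utility function.*

*(iii) $\mathcal V$ is reconcilable on $\mathcal X_\pm$ under either condition if and only if it consists of a single theory that is reconcilable there under that condition.*

*If agent $n$ has weighting function $w_n$, then for any positive weights summing to one the strict form of the relevant condition is satisfied by*

$$w_0(s^0_m)=\sum_{n=1}^N\lambda_n\,w_n(s^n_m),\qquad m=1,\dots,M. \tag{3.2}$$

Thus the members of a reconcilable family can differ only in how they weight probabilities. The proof uses societies in which the planner shares a theory with some individual. We do not classify individual societies in which her theory differs from everyone else's.

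*Remark.* What separates the two domains is that all projects in $\mathcal X_+$ rank the discount factors in the same order. Suppose instead that the agents are uncertain among finitely many arbitrary decreasing discount functions, which may cross. Then nonnegative payoffs already yield the classes in Theorem 3.1(iii) and (iv). We verify this at the end of Section A.1.

## 4. Comparison with Linear Pooling

Under RDU, formula (3.2) describes every Paretian belief. The argument is the usual one for affine aggregation (compare De Meyer and Mongin, 1995, and Proposition 2.1 of Ma, 2025).

**Proposition 4.1.** *Suppose that all agents use RDU theories with a common utility function and weighting functions $w_0,\dots,w_N$. Fix the discount factors and the profile. Then $P^0$ satisfies the Pareto condition on $\mathcal X_+$ if and only if (3.2) holds for some nonnegative weights summing to one.*

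With linear utility, and with $s_0^n=0$, the planner's ex post discount function under (3.2) is

$$\delta(t)=\sum_{m=1}^M\big(w_0(s^0_m)-w_0(s^0_{m-1})\big)\beta_m^t=\sum_{n=1}^N\lambda_n\sum_{m=1}^M\big(w_n(s^n_m)-w_n(s^n_{m-1})\big)\beta_m^t .$$

The right side is Ma's ex ante discount function. The two approaches therefore give the same social discount rate at every date, whatever the weighting functions. Probability weighting still affects that rate. The gap between the ex ante and the ex post rates in Ma's numerical example, however, disappears when linear pooling is replaced by (3.2).

The next result shows what linear pooling costs, without presupposing RDU.

**Proposition 4.2.** *Let $N\ge 2$, let all agents use the theory $V$, and admit only rules for which $P^0$ always lies in the convex hull of $P^1,\dots,P^N$. Then $V$ is reconcilable on $\mathcal X_+$ under the valuation condition if and only if it is a betweenness theory. It is reconcilable on $\mathcal X_+$ under the Pareto condition if and only if it is an EU theory.*

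For a common theory, this extends Proposition 4.1 of Ma (2025) from smooth RDU with fixed pooling weights to all theories and arbitrary profile-dependent weights. Ma obtains the convex hull restriction from a unanimity condition on choices made after the discount factor is known. It is this additional condition that conflicts with probability weighting.

## Appendix A. Proofs

We identify a belief with its cumulative vector in
$$S_M=\{s:0\le s_1\le\dots\le s_{M-1}\le1\},$$
and set $s_0=0$ and $s_M=1$. For $z\in\mathbb R^M_+$, let $V(z;s)=V(\sum_m(s_m-s_{m-1})[z_m])$. Let
$$Z_M=\{z:z_1\ge\dots\ge z_M\ge0\}.$$
Weighting functions act on $s$ coordinatewise, so (2.1) says that $V(z;s)=B(z;w(s))$ for all $M$, $z\in Z_M$ and $s\in S_M$.

The function $\varphi(p)=V(p[1]+(1-p)[0])$ is a weighting function. If $e^m\in Z_M$ consists of $m$ ones followed by zeros, then $V(e^m;s)=\varphi(s_m)$.

Two beliefs $s,q$ *cross* if $s_m<q_m$ and $s_{m'}>q_{m'}$ for some $m,m'$. Their *$w$-segment* is the set of $r$ with $w(r)=(1-\alpha)w(s)+\alpha w(q)$ for some $\alpha\in[0,1]$.

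### A.1. Proof of Theorem 3.1

We begin with sufficiency. The first lemma is a finite version of the representation in Dekel (1986).

**Lemma A.1.** *Let $B$ be a betweenness theory, $Y\subset[0,\infty)$ a finite set, and $v\in\mathbb R$. On the simplex of lotteries on $Y$ there is an affine function $\ell$ that has the same sign as $B-v$ everywhere.*

*Proof.* If $v\le\min Y$ or $v\ge\max Y$, take the mean minus $v$. Otherwise the sets $\{B>v\}$ and $\{B<v\}$ are nonempty and relatively open.

They are also convex. Suppose a segment has both endpoints in $\{B>v\}$ and contains a point with $B\le v$. By continuity, that point lies between two points with a common value above $v$, contrary to betweenness. The other set is treated likewise.

Hence some nonconstant affine $\ell$ is nonnegative on the first set and nonpositive on the second. Both sets have interior points, so $\ell$ takes both signs. If $B(\mu)>v$ and $\ell(\mu)=0$, a small move toward a point with $\ell<0$ gives a contradiction. So $\ell>0$ on $\{B>v\}$, and similarly $\ell<0$ on $\{B<v\}$. If $B(\mu)=v$, mixing $\mu$ with the best outcome raises $B$ and mixing it with the worst lowers $B$. Thus $\ell(\mu)=0$. ∎

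Suppose that $V_n(\mu)=B(\mu^{w_n})$ and that (3.2) holds with positive weights. This includes (3.1). Let $z\in Z_M$ be the vector of present values of a project $x$, and let $\nu^n$ be the lottery with outcomes $z$ and cumulative probabilities $w_n(s^n)$. Then $U^n(x)=B(\nu^n)$ and $\nu^0=\sum_{n\ge1}\lambda_n\nu^n$.

Lemma A.1 now gives the strict valuation condition. If $B$ is an EU theory, then $u(U^0(x))=\sum_n\lambda_nu(U^n(x))$, which gives the strict Pareto condition. If every $w_n$ is the identity, $z$ need not be ordered, and both conclusions hold on $\mathcal X_\pm$. This proves sufficiency in all four cases.

We turn to necessity. Let $Z\subset\mathbb R^M_+$ contain the nonnegative constant vectors, and let $s,q\in S_M$. Define two sets of compromises:

- $K^v_Z(s,q)$ is the set of $r\in S_M$ such that $V(z;r)$ lies weakly between $V(z;s)$ and $V(z;q)$ for all $z\in Z$.
- $K^P_Z(s,q)$ is the set of $r\in S_M$ such that, for all $z,z'\in Z$, the inequalities $V(z;s)\ge V(z';s)$ and $V(z;q)\ge V(z';q)$ together imply $V(z;r)\ge V(z';r)$.

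Both sets are compact, are symmetric in $s$ and $q$, and contain $s$ and $q$. Comparison with constants gives $K^P_Z\subset K^v_Z$. Writing $K^\bullet$ for either set, we have two further properties.

**(T)** If $r,r'\in K^\bullet_Z(s,q)$, then $K^\bullet_Z(r,r')\subset K^\bullet_Z(s,q)$.

**(C)** Let $Z$ be $Z_M$ or $\mathbb R^M_+$, and suppose that every $z\in Z$ is a limit of points $z^k\in Z^k$. If $r^k\in K^\bullet_{Z^k}(s^k,q^k)$ and $(r^k,s^k,q^k)\to(r,s,q)$, then $r\in K^\bullet_Z(s,q)$.

Property (T) is immediate, and (C) for $K^v$ follows from continuity. For $K^P$, suppose that $s$ and $q$ both weakly prefer $z$ to $z'$. Adding $\varepsilon>0$ to each coordinate of $z$ makes both preferences strict. They then hold for the approximating vectors and beliefs when $k$ is large. Apply the definition of $K^P_{Z^k}$, let $k\to\infty$, and then let $\varepsilon\to0$.

Call $K^\bullet_Z$ *full* if, for all $s,q$ and $m$, every number between $s_m$ and $q_m$ equals $r_m$ for some $r\in K^\bullet_Z(s,q)$.

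**Lemma A.2.** *Suppose that $V$ is reconcilable, and let $K^\bullet$ correspond to the condition imposed. Put $Z=Z_M$ if the domain is $\mathcal X_+$, and $Z=\mathbb R_+^M$ if it is $\mathcal X_\pm$. Then $K^\bullet_Z$ is full for every $M$.*

*Proof.* The first part adapts the metric convexity argument of Menger (1928). Fix the discount factors, let $Z'$ be the set of present-value vectors of projects in the domain, and take a dense sequence $(\zeta^i)$ in $Z'$. For two valuations $f,g$, regarded as continuous functions on $Z'$, put

$$D(f,g)=\sum_{i\ge1}2^{-i}\,\frac{|f(\zeta^i)-g(\zeta^i)|}{1+\max_m\zeta^i_m}.$$

This is a metric. If $h$ lies pointwise between $f$ and $g$, then

$$D(f,g)=D(f,h)+D(h,g). \tag{A.1}$$

Write $D(r,r')$ for $D(V(\cdot;r),V(\cdot;r'))$. It is continuous in $(r,r')$.

Fix $z\in Z'$ and a number $v$ between $V(z;s)$ and $V(z;q)$. The pairs $r,r'\in K^\bullet_{Z'}(s,q)$ with $V(z;r)\le v\le V(z;r')$ form a nonempty compact set. Choose a pair that minimizes $D(r,r')$.

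Suppose the minimum is positive. At the profile $(r,r',\dots,r')$, the rule supplies $r''\in K^\bullet_{Z'}(r,r')$ at positive distance from both $r$ and $r'$. By (T), $r''\in K^\bullet_{Z'}(s,q)$. One of the pairs $(r,r'')$ and $(r'',r')$ is admissible, and by (A.1) its distance is smaller. This is a contradiction. Hence the minimum is zero, and

$$V(z;r)=v\quad\text{for some }r\in K^\bullet_{Z'}(s,q). \tag{A.2}$$

On $\mathcal X_\pm$, polynomial interpolation gives $Z'=\mathbb R^M_+$, and we take $z=e^m$.

On $\mathcal X_+$, for integers $k\ge2$, choose the discount factors $\beta_m=\exp(-k^{2(m-M)})$ and the dates $t_j=k^{2(M-j)-1}$, $j<M$. As $k\to\infty$,

$$\beta_m^{t_j}=\exp(-k^{2(m-j)-1})\longrightarrow\begin{cases}1,&m\le j,\\0,&m>j.\end{cases}$$

Given $z\in Z_M$, the project that pays $z_M$ at date $0$ and $z_j-z_{j+1}$ at date $t_j$ therefore has present values converging to $z$. So the corresponding sets $Z^k$ of present-value vectors approximate $Z_M$ as (C) requires.

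Let $p$ lie between $s_m$ and $q_m$, and write $\varphi(p)=(1-\alpha)\varphi(s_m)+\alpha\varphi(q_m)$ with $\alpha\in[0,1]$. Take $z^k\in Z^k$ with $z^k\to e^m$. By (A.2), there is $r^k\in K^\bullet_{Z^k}(s,q)$ with
$$V(z^k;r^k)=(1-\alpha)V(z^k;s)+\alpha V(z^k;q).$$
Any limit point $r$ of $(r^k)$ lies in $K^\bullet_{Z_M}(s,q)$ by (C), and it satisfies $\varphi(r_m)=\varphi(p)$. ∎

From now on write $K=K^v_{Z_M}$. This is the largest of the four sets in Lemma A.2, so it is full in each case of the theorem. Taking $z$ constant on blocks of consecutive coordinates gives a projection property.

**(P)** If $r\in K(s,q)$, then each $r_m$ lies between $s_m$ and $q_m$. For $m<m'$, moreover, $(r_m,r_{m'})\in K((s_m,s_{m'}),(q_m,q_{m'}))$.

**Lemma A.3.** *If $K$ is full for every $M$, there is a weighting function $w$ such that $K(s,q)$ is the $w$-segment of $s$ and $q$ whenever they cross. Moreover, (2.1) holds with this $w$ and a betweenness theory $B$.*

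*Proof.* All intervals denoted by $I$ or $J$ are closed and nondegenerate. Two intervals are *separated* if their interiors are disjoint.

*Step 1: matching two intervals.* Let $I=[a,b]$ and $J=[c,d]$ lie in $[0,1]$, with $b\le c$. Put $s=(a,d)$ and $q=(b,c)$. The difference
$$V((1,y,0);s)-V((1,y,0);q)$$
equals $\varphi(a)-\varphi(b)<0$ at $y=0$ and $\varphi(d)-\varphi(c)>0$ at $y=1$. It therefore vanishes at some $y\in(0,1)$.

For this $y$, the set $K(s,q)\subset I\times J$ lies in a level set of $V((1,y,0);\cdot)$, which is strictly increasing in each coordinate. By fullness, $K(s,q)$ projects onto both $I$ and $J$. Hence it is the graph of a decreasing homeomorphism $\rho_{IJ}:I\to J$. Put $\rho_{JI}=\rho_{IJ}^{-1}$.

By (T), the restriction of $\rho_{IJ}$ to a subinterval $I'$ is $\rho_{I'J'}$, where $J'=\rho_{IJ}(I')$. By (C), $\rho_{IJ}(p)$ is jointly continuous in $p$ and the endpoints of $I$ and $J$. Both statements also hold for $\rho_{JI}$.

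*Step 2: consistency.* We claim that if each of $I,I'$ is separated from each of $J,J'$, then

$$\rho_{JI'}\circ\rho_{IJ}=\rho_{J'I'}\circ\rho_{IJ'}. \tag{A.3}$$

Consider the four points
$$(\min I,\max I),\quad(\min I',\max I'),\quad(\max J,\min J),\quad(\max J',\min J').$$
By separation, each of the first two is comparable with each of the last two in the coordinatewise order. The first two are comparable unless one of $I,I'$ lies in the interior of the other. The same is true of the last two.

Suppose first that all four points are comparable. List them in increasing order as $(s_m,q_m)$, $m=1,\dots,4$, so that $s,q\in S_5$. Given $p\in I$, fullness provides $r\in K(s,q)$ whose coordinate for $I$ is $p$. By (P), both sides of (A.3), evaluated at $p$, equal the coordinate of $r$ for $I'$.

Next suppose that the points for $J,J'$ are comparable but that, say, $I$ lies in the interior of $I'$. Put $I''=[\min I',\max I]$. This interval is separated from $J$ and $J'$, and its point is comparable with those of $I$ and $I'$. Composing (A.3) for $(I,I'')$ with (A.3) for $(I'',I')$ gives (A.3) for $(I,I')$.

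Finally, if one of $J,J'$ lies in the interior of the other, insert $J''$ in the same way. Then apply the case just proved to $(J,J'')$ and to $(J'',J')$.

*Step 3: midpoints.* In Steps 3 to 5 all intervals lie in $(0,1)$. Given finitely many of them, there is always another that is separated from them all.

A *transfer* is a composition of maps $\rho$ along a finite sequence of intervals in which consecutive intervals are separated. Inverses and compositions of transfers are transfers. By Step 1, so are their restrictions to subintervals.

By (A.3), the map $\theta_{II'}=\rho_{JI'}\circ\rho_{IJ}$ does not depend on $J$. Using a common $J$ shows that $\theta_{I'I''}\circ\theta_{II'}=\theta_{II''}$ and that $\theta_{II}$ is the identity. An increasing transfer has an even number of factors, so $\theta_{II'}$ is the only increasing transfer from $I$ onto $I'$.

There is also exactly one decreasing transfer from $I$ onto $I'$. One is obtained by passing through two auxiliary intervals. If $\tau$ and $\tau'$ are two of them, then $\tau^{-1}\circ\tau'=\theta_{II}$. Both transfers are jointly continuous in their argument and the endpoints of $I$ and $I'$, since the auxiliary intervals can be held fixed locally.

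Let $\sigma_I$ be the decreasing transfer of $I=[a,b]$ onto itself, and denote its unique fixed point by $a*b=b*a$. This point lies strictly between $a$ and $b$ and depends continuously on them. A transfer $\tau$ defined on $I$ conjugates $\sigma_I$ to $\sigma_{\tau(I)}$. Hence

$$\tau(a*b)=\tau(a)*\tau(b). \tag{A.4}$$

*Step 4: cancellation.* We show that $a*b=a*b'$ implies $b=b'$. The points $b$ and $b'$ must lie on the same side of $a$. Suppose that $a<b<b'$, the other side being symmetric.

Let $\theta$ be the increasing transfer from $[a,b']$ onto $[a,b]$. By (A.4), it fixes $a*b'$. The sequence $b_k=\theta^k(b')$ thus decreases to a limit $b_\infty\ge a*b'>a$.

The map $\theta^k$ is the increasing transfer from $[a,b']$ onto $[a,b_k]$, and it sends $b$ to $b_{k+1}$. By continuity, the increasing transfer from $[a,b']$ onto $[a,b_\infty]$ sends both $b$ and $b'$ to $b_\infty$. This contradicts its injectivity.

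*Step 5: construction of the scale.* We use standard sequences, as in measurement theory (Krantz et al., 1971). Call a strictly monotone finite sequence *standard* if $c_j=c_{j-1}*c_{j+1}$ at each interior index. Transfers preserve standard sequences. By Step 4, a standard sequence of given length is determined by its first two terms.

It is also determined by its length and its two ends. To see this, let $(c_j)$ and $(c'_j)$ be increasing standard sequences of equal length from $a$ to $b$, with $c_1<c'_1$. The image of $c'_1$ under the increasing transfer from $[a,b]$ onto $[a,y]$ is continuous in $y$. It is below $c_1$ at $y=c_1$ and equals $c'_1$ at $y=b$. So it equals $c_1$ for some $y<b$. That transfer carries $(c'_j)$ to a standard sequence beginning with $a,c_1$, which must be $(c_j)$. This forces $y=b$, a contradiction.

It follows that $\sigma_{[a,b]}$ reverses every standard sequence from $a$ to $b$. In particular, if such a sequence has a middle term, that term is $a*b$.

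Fix $[a,b]\subset(0,1)$. Define a strictly increasing function $g$ on the dyadic rationals of $[0,1]$ by setting $g(0)=a$ and $g(1)=b$ and bisecting repeatedly with $*$. We show by induction that each successive grid is standard.

At a new point the required identity holds by construction. Let $c$ be an old interior point with old neighbors $c^-$ and $c^+$. The map $\sigma_{[c^-,c^+]}$ fixes $c$, and by (A.4) it exchanges the new neighbors $c^-*c$ and $c*c^+$. Its restriction to the interval between these neighbors is the decreasing transfer of that interval onto itself. So $c$ is their midpoint, which completes the induction.

Consequently $g(\xi)*g(\xi')=g((\xi+\xi')/2)$ for all distinct dyadic $\xi,\xi'$.

The range of $g$ is dense in $[a,b]$. Otherwise some nested sequence of grid cells would shrink to a nondegenerate interval $[a',b']$. The midpoint of each cell is an endpoint of the next, so continuity would give $a'*b'\in\{a',b'\}$, which is impossible.

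Thus $g$ extends to a homeomorphism of $[0,1]$ onto $[a,b]$, and its inverse $w$ satisfies

$$w(p*p')=\tfrac12\big(w(p)+w(p')\big). \tag{A.5}$$

By Jensen's functional equation, every continuous solution of (A.5) on a subinterval is an affine function of $w$. Let $[a,b]$ increase to $(0,1)$, and normalize the solutions at $1/3$ and $2/3$. They then fit together into a continuous, strictly increasing solution $w$ on $(0,1)$.

For a transfer $\tau$, equation (A.4) shows that $w\circ\tau$ also solves (A.5). So $\tau$ is *affine in $w$*, meaning that $w\circ\tau$ is an affine function of $w$.

*Step 6: the endpoints.* Take $I=[0,1/3]$ and $J=[1/2,2/3]$. On each $[\varepsilon,1/3]$, the map $\rho_{IJ}$ is a transfer. Hence on $(0,1/3]$ the bounded function $w\circ\rho_{IJ}$ is an affine function of $w$ with nonzero slope. So $w$ is bounded near $0$, and by the same argument near $1$.

Extend $w$ continuously and rescale it to a weighting function. By restriction and continuity, every $\rho_{IJ}$ is affine in $w$, including those whose intervals contain $0$ or $1$.

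*Step 7: conclusion.* Let $s,q$ cross, and let $r\in K(s,q)$. Where $s_m\ne q_m$, write
$$w(r_m)=(1-\alpha_m)w(s_m)+\alpha_mw(q_m),\qquad \alpha_m\in[0,1].$$
Suppose that $s_m<q_m$ and $s_{m'}>q_{m'}$. The intervals $[s_m,q_m]$ and $[q_{m'},s_{m'}]$ are separated, because $s$ and $q$ are nondecreasing. Their matching sends $s_m,r_m,q_m$ to $s_{m'},r_{m'},q_{m'}$ by (P). Since it is affine in $w$, we get $\alpha_m=\alpha_{m'}$.

Indices of both kinds exist, so all the $\alpha_m$ coincide. Where $s_m=q_m$, (P) gives $r_m=s_m$. Thus $r$ lies on the $w$-segment, and by fullness $K(s,q)$ is the whole segment.

Define $B(\nu)=V(\nu^{w^{-1}})$. This is a theory, with continuity checked on each of the finitely many closed sets on which the outcomes have a fixed order. Suppose that $B(\mu)=B(\nu)$ and $\mu\ne\nu$. Write the two lotteries with a common strictly decreasing outcome vector $z$ and cumulative probabilities $w(s)$ and $w(q)$. By strict monotonicity, $s$ and $q$ cross. Then $V(z;\cdot)$ is constant on their $w$-segment. This says that $B$ is constant on the mixtures of $\mu$ and $\nu$. ∎

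Lemmas A.2 and A.3 prove necessity in (i). The next lemma gives the uniqueness of $w$, and hence of $B$.

**Lemma A.4.** *In the setting of Lemma A.3, let $w'$ be a weighting function. Then $w'=w$ in each of the following cases:*

*(a) every $\rho_{IJ}$ is affine in $w'$;*

*(b) for some betweenness theory $B'$ and some $0\le y_0<y_1$, we have $V(\mu)=B'(\mu^{w'})$ for all lotteries on $[y_0,y_1]$.*

*Proof.* In case (a), every $\sigma_I$ is affine in $w'$, so $w'$ solves (A.5). It is therefore an affine function of $w$, and the normalization gives $w'=w$.

In case (b), repeat Step 1 with $z=(y_1,y,y_0)$, choosing $y\in(y_0,y_1)$ so that $V(z;s)=V(z;q)$. The level set through $s$ and $q$ contains the graph of $\rho_{IJ}$. By the betweenness of $B'$, it also contains the $w'$-segment. It has at most one point with any given first coordinate, so the two curves coincide and (a) applies. ∎

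For crossing beliefs, a point of $K(s,q)$ is determined by any one coordinate at which $s$ and $q$ differ. In each remaining case, therefore, the full subset of $K(s,q)$ provided by Lemma A.2 is the entire $w$-segment.

*Necessity in (ii).* Let $\mu$ have outcomes $z_1\ge\dots\ge z_k$ and cumulative probabilities $p_1,\dots,p_{k-1},1$. Put $y=B(\mu)$. With $M=k+2$, define

$$z=(z_1,\dots,z_k,0,0),\qquad z'=(y,\dots,y,0,0),$$
$$w(s)=(p_1,\dots,p_{k-1},1,1),\qquad q=(0,\dots,0,1).$$

Both $s$ and $q$ are indifferent between $z$ and $z'$. For $\varepsilon\in(0,1)$, the beliefs $(1-\varepsilon)s$ and $q$ cross. Letting $\varepsilon\to0$ and using (C), we find that the $w$-segment of $s$ and $q$ lies in $K^P_{Z_M}(s,q)$. Every belief on it is thus indifferent between $z$ and $z'$. That is,

$$B\big(\alpha\mu+(1-\alpha)[0]\big)=B\big(\alpha[B(\mu)]+(1-\alpha)[0]\big),\qquad\alpha\in[0,1]. \tag{A.6}$$

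Fix $b\ge1$. For a lottery $\mu$ on $[0,b]$, let $L(\mu)$ be the unique $l\in[0,1]$ with $B(\mu)=B(l[b]+(1-l)[0])$. The level sets of $L$ are convex, and (A.6) gives
$$L(\alpha\mu+(1-\alpha)[0])=\alpha L(\mu).$$

We show that $L$ is affine. Suppose that $L(\mu)\ge L(\nu)>0$, and put
$$\kappa=L(\nu)/L(\mu),\qquad \tilde\mu=\kappa\mu+(1-\kappa)[0],\qquad \gamma=\alpha/\kappa+1-\alpha\ge1.$$
Then $L(\tilde\mu)=L(\nu)$, and

$$\frac1\gamma\big(\alpha\mu+(1-\alpha)\nu\big)+\Big(1-\frac1\gamma\Big)[0]=\frac{\alpha}{\kappa\gamma}\,\tilde\mu+\frac{1-\alpha}{\gamma}\,\nu .$$

Applying $L$ yields $L(\alpha\mu+(1-\alpha)\nu)=\gamma L(\nu)=\alpha L(\mu)+(1-\alpha)L(\nu)$. If $L(\nu)=0$, then $\nu=[0]$ and this identity is already known.

The function $u_b(y)=L([y])$ is the inverse of $l\mapsto B(l[b]+(1-l)[0])$, so it is continuous and strictly increasing. Since $L$ is affine, $u_b(B(\mu))=L(\mu)=\int u_b\,d\mu$. We have $u_b(0)=0$, so the uniqueness of expected utility shows that the functions $u_b/u_b(1)$ agree on their common domains. Hence $B$ is an EU theory and $V$ is an RDU theory.

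*Necessity in (iii).* Let $I=[a,b]$ and $J=[c,d]$ have equal length, with $b\le c$. Take the crossing beliefs $s=(a,b,d)$ and $q=(b,b,c)$, and the unordered vector $z=(1,0,1,0)$. Then $V(z;r)=\varphi(r_1-r_2+r_3)$, which equals $\varphi(c)$ at both $s$ and $q$.

So $r_1+r_3$ is constant on their $w$-segment, which means that $\rho_{IJ}(p)=a+d-p$.

For an interval $I\subset(0,1)$ of length less than $1/6$, choose two more intervals of the same length in $(0,1)$, with all three pairwise separated. Then $\sigma_I$ is a composition of three ordinary reflections, so its fixed point is the ordinary midpoint of $I$. By (A.5), $w$ is locally affine on $(0,1)$ and hence is the identity. Thus $V=B$.

*Necessity in (iv).* Fullness of $K^P_{\mathbb R_+^M}$ implies fullness of both $K^P_{Z_M}$ and $K^v_{\mathbb R_+^M}$. The last two arguments then show that $B$ is an EU theory and that $w$ is the identity. This completes the proof of the theorem. ∎

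To verify the Remark in Section 3, take $\varepsilon\in(0,1)$ and the decreasing discount functions given by $\delta_m(t)=\varepsilon^{2t}$ for $t\ne m$ and $\delta_m(m)=\varepsilon^{2m-1}$. Given $z\in\mathbb R^M_+$, consider the project that pays $z_j\varepsilon^{1-2j}$ at each date $j=1,\dots,M$. Its present value under $\delta_m$ is $z_m+\varepsilon\sum_{j\ne m}z_j$. As $\varepsilon\to0$, the limiting argument of Lemma A.2 therefore applies with $Z=\mathbb R^M_+$. The rest of the proofs of (iii) and (iv) is unchanged.

### A.2. Proof of Theorem 3.2

Sufficiency was proved after Lemma A.1.

For necessity, note first that each member of $\mathcal V$ is reconcilable on its own. Fix $V\in\mathcal V$ and write $V(\mu)=B(\mu^w)$ by Theorem 3.1. Let $V'\in\mathcal V$. Assign $V$ to the planner and to individual $1$, and assign $V'$ to everyone else.

Fix the discount factors and a belief $q$. Choose $s\in S_M$ to minimize $D(V(\cdot;s),V'(\cdot;q))$. Suppose the minimum is positive. At the profile $(s,q,\dots,q)$, the rule supplies a belief $r$ whose valuation lies between these two and differs from $V(\cdot;s)$. By (A.1), $V(\cdot;r)$ is strictly closer to $V'(\cdot;q)$, a contradiction. So $V(z;s)=V'(z;q)$ for every present-value vector $z$.

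Apply this along the sequence of discount factors in Lemma A.2 and pass to a limit point. We obtain $s\in S_M$ with $V(z;s)=V'(z;q)$ for all $z\in Z_M$.

Define $\tilde\varphi$ from $V'$ as $\varphi$ was defined from $V$. Taking $z=e^m$ gives $s_m=g(q_m)$, where $g=\varphi^{-1}\circ\tilde\varphi$ is a weighting function that depends on neither $q$ nor $M$. Hence
$$V'(\mu)=V(\mu^g)=B(\mu^{w\circ g}).$$
Together with Theorem 3.1, this proves (i) and (ii).

On $\mathcal X_\pm$, both $V$ and $V'$ are betweenness theories. By the uniqueness in Theorem 3.1, both $w$ and $w\circ g$ are the identity. So $V'=V$, which proves (iii). ∎

### A.3. Proof of Proposition 4.1

Let $\pi^n_m=w_n(s^n_m)-w_n(s^n_{m-1})$, and let $y(x)\in\mathbb R^M$ have coordinates $u(\langle\beta_m,x\rangle)$. Then $u(U^n(x))=\pi^n\cdot y(x)$ on $\mathcal X_+$. Equation (3.2) is equivalent to $\pi^0=\sum_n\lambda_n\pi^n$, so it implies the Pareto condition.

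Conversely, consider the projects with positive payoffs at dates $0,\dots,M-1$ and no other payoffs. Their vectors $y(x)$ form an open set, because the Vandermonde matrix is invertible and $u$ is continuous and strictly increasing.

The Pareto condition thus gives $\pi^0\cdot h\ge0$ whenever $\pi^n\cdot h\ge0$ for all $n\ge1$. This holds first for small $h$, and then for all $h$ by scaling. By Farkas' lemma, $\pi^0=\sum_n\lambda_n\pi^n$ with $\lambda_n\ge0$. Summing the coordinates gives $\sum_n\lambda_n=1$. ∎

### A.4. Proof of Proposition 4.2

If $V$ is a betweenness theory or an EU theory, then (3.1) is a linear pool. Sufficiency follows from Theorem 3.1.

For necessity, repeat the proof of Lemma A.2, intersecting each set of compromises between $s$ and $q$ with the ordinary line segment joining them. That segment is compact. Whenever it contains $r$ and $r'$, it also contains the belief chosen at the profile $(r,r',\dots,r')$. The proof therefore yields fullness with $r$ on the segment.

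Hence the graph of each $\rho_{IJ}$ is an ordinary line segment. By Lemma A.4(a), $w$ is the identity. The two conclusions now follow from parts (i) and (ii) of Theorem 3.1. ∎
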